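# Metric Minimum Evolution in Single-Exponential Time: Relative Error of Order 1/n Is Attainable and, Under ETH, Best Possible

Claude

*Autonomous unpublished manuscript*

Given estimated distances among $n$ taxa, the minimum evolution problem asks for a shortest weighted tree whose path lengths are at least these distances. Enumerating the topologies solves it in time $n^{O(n)}$. In this article we determine how much accuracy must be given up to do better. For metric distances, we reach relative error $1/(qn)$ in time $q^{O(n)}$ for every $q\ge2$, and any relative error $\omega(1/n)$ in time $2^{n+o(n)}$. For arbitrary distances, we reach relative error $1/q$ in time $q^{O(n)}$. Under the Exponential Time Hypothesis, both $q^{O(n)}$ bounds are optimal up to the constant in the exponent, when $q$ is a large constant or a regularly growing function not exceeding $n$. Under the same hypothesis, exact solution requires time $n^{\Omega(n)}$ even if all distances are integers between 6 and 12.

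**Keywords:** phylogenetic estimation; minimum evolution criterion; minimal filling; exponential-time algorithms; Exponential Time Hypothesis

## 1. INTRODUCTION

Distance methods explain the differences observed in a set $\Gamma$ of $n$ species (*taxa*) by means of a *phylogenetic tree* (PT). This is an unrooted tree with non-negative edge weights, having the taxa as leaves and hypothetical ancestors of degree three as internal vertices. The input is a symmetric, non-negative, rational matrix $\mathbf D=\{d_{ij}\}$ with zero diagonal. We denote its largest entry by $\hat d$, and we call $\mathbf D$ *metric* if it satisfies the triangle inequality.

We consider the minimum evolution criterion in the form introduced in [1, 18]. Let $P_{ij}$ be the path between taxa $i$ and $j$ in a PT $T$. The *Minimum Evolution Problem* (MEP) is:

**Model 1.**

$$
\begin{aligned}
z(\mathbf D)=\min_{T,\mathbf w}\ &\sum_{e}w_e\\
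s.t.\ &\sum_{e\in P_{ij}}w_e\ge d_{ij}\quad\forall i,j\in\Gamma\\
&\mathbf w\ge0,
\end{aligned}
$$

where $T$ ranges over the $(2n-5)!!$ topologies. A feasible PT has *relative error* $\varepsilon$ if its length is at most $(1+\varepsilon)z(\mathbf D)$. The least squares and balanced versions of the criterion are different problems and are not treated here. Running times are stated up to a factor polynomial in the input length.

Catanzaro et al. [5] proposed mixed-integer models for MEP and could not go beyond ten taxa. They also suggested enumerating the $2^{O(n)}$ unlabeled trees and assigning the taxa to each of them. A branch-price-and-cut algorithm followed [4]. To our knowledge, however, no exact method has a worst-case guarantee better than the $n^{O(n)}$ of solving one linear program per topology. It is then natural to ask whether this reflects the models or the problem, and how close to the optimum one can get in time $2^{O(n)}$.

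For general matrices, MEP is hard even to approximate in polynomial time [8]. For metric matrices, it is the minimal filling problem of Ivanov and Tuzhilin, which is equivalent to the Steiner problem in the maximum norm [12, 13]. This case is APX-hard [9] and can be approximated within a factor 1.39 [3, 9]. By a theorem of Borchers and Du [2], assembling a tree from components with at most $k$ taxa causes a worst-case relative error of order $1/\log k$. This gives relative error $O(1/\log n)$ in time $2^{O(n)}$, the best accuracy that we are able to derive from earlier work.

The closest lower bound concerns channel assignment, which is the analogue of MEP with the taxa placed on a line. Socała [17] proved that it has no $n^{o(n)}$ algorithm under the *Exponential Time Hypothesis* (ETH), i.e., the assumption that 3-SAT requires exponential time [11]. His instances have very large entries. For bounded integer entries, channel assignment is solvable in time $2^{O(n)}$ [15].

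Here we answer both questions, assuming ETH for the negative statements.

- For metric matrices, relative error $1/(qn)$ is attainable in time $q^{O(n)}$ and polynomial space, for every $q\ge2$. For general matrices the same holds with error $1/q$ (Theorem 1).
- For metric matrices, any relative error $\omega(1/n)$ is attainable in time $2^{n+o(n)}$ (Theorem 2).
- Under ETH, exact solution requires time $n^{\Omega(n)}$, even for metric matrices with distances in $\{6,\dots,12\}$ (Theorem 3). Thus, in contrast with channel assignment, small integer data do not help.
- Under ETH, the accuracies in the first item require time $q^{\Omega(n)}$, when $q$ is a large constant or a regularly growing function not exceeding $n$ (Theorem 4). In particular, relative error $o(1/n)$ is not attainable on metric matrices in time $2^{O(n)}$.

The article is organized as follows. Section 2 presents the algorithms, which guess an ancestor through its approximate distances from the taxa. Section 3 proves the lower bounds. Its main tool is an operation that adds taxa and halves the optimal value, up to a known constant. This operation reduces general matrices to metric ones, and it lets bounded integer distances fix arbitrarily fine positions in a tree. Section 4 concludes.

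## 2. ALGORITHMS

In this section, we first restate MEP geometrically. Then we construct a small family of candidate ancestors and use it in two algorithms.

### 2.1. Realizations

We regard a weighted tree $T$ as a union of segments. We write $d_T$ for the distance between its points or subsets, and $|S|$ for the total length of $S\subseteq T$. The subtree *spanned* by a set $Z$ is the union $T[Z]$ of the paths between points of $Z$.

A *realization* of $\mathbf D$ is a tree $T$ with a position for each taxon such that $d_T(i,j)\ge d_{ij}$ for all $i,j$. Positions may coincide and need not be leaves. Every feasible PT is a realization. Conversely, a realization $T$ yields a feasible PT that is no longer: keep $T[\Gamma]$, attach each taxon by an edge of weight zero, split vertices of degree above three by edges of weight zero, and suppress vertices of degree two. Hence $z(\mathbf D)$ is the minimum length of a realization, and $\hat d\le z(\mathbf D)$.

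We use two standard facts.

**(F1)** A PT with $m\ge3$ leaves has a *balanced* edge, i.e., one with between $m/3$ and $2m/3$ leaves on each side.

Otherwise, orient every edge toward its larger side. A sink would be an internal vertex with fewer than $m/3$ leaves in each of its three branches.

**(F2)** For a finite set $Z\subseteq T$, every cyclic order of $Z$ has $d_T$-length at least $2|T[Z]|$. Equality holds for some cyclic order in which two prescribed elements are consecutive.

To obtain this order, draw all branches on the same side of the path between the two elements, and walk around the tree.

Fact (F2) gives the TSP bound of [5], so a minimum spanning tree of $\mathbf D$ has length at most $2z(\mathbf D)$. Define the *length* of a linear order of the taxa as the sum of the distances between consecutive taxa. If $\mathbf D$ is metric, a depth-first traversal of a minimum spanning tree gives an order whose length $L$ satisfies

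$$\hat d\le L\le4z(\mathbf D).\tag{1}$$

### 2.2. Candidate Ancestors

Let $\mathcal A$ be the set of vectors $h\in[0,\hat d]^\Gamma$ with $h_i+h_j\ge d_{ij}$ for all $i,j$. If $\mathbf D$ is metric, let $\mathcal K\subseteq\mathcal A$ consist of the vectors that also satisfy $|h_i-h_j|\le d_{ij}$. These are known as Katětov functions: adding a taxon at distances $h\in\mathcal K$ keeps the matrix metric.

The *profile* $g^p$ of a point $p$ in a realization $T$ is defined by

$$
g^p_i=\min\{\hat d,\,d_T(p,i)\}
\qquad\text{or}\qquad
g^p_i=\min\Big\{\hat d,\ \min_{j}\big(d_T(p,j)+d_{ij}\big)\Big\},
$$

in the general and in the metric case, respectively. The first vector belongs to $\mathcal A$. The second belongs to $\mathcal K$, by the triangle inequality and because $d_T(p,j)+d_T(p,k)\ge d_{jk}$. In both cases,

$$g^p_i\le d_T(p,i),\qquad\|g^p-g^{p'}\|_\infty\le d_T(p,p').\tag{2}$$

A family $\mathcal H\subseteq\mathcal A$ is an *$\eta$-cover* of $\mathcal A$ if for each $g\in\mathcal A$ some $h\in\mathcal H$ satisfies $g_i\le h_i\le g_i+\eta$ for all $i$. Covers $\mathcal H\subseteq\mathcal K$ of $\mathcal K$ are defined likewise. The second part of the next lemma adapts the classical count of Lipschitz functions [14].

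**Lemma 1.** *Let $\mathbf D$ have $m$ taxa and let $\eta>0$ be rational.*

1. *$\mathcal A$ has an $\eta$-cover of size at most $(2+\hat d/\eta)^m$.*
2. *If $\mathbf D$ is metric and an order of length at most $L$ is given, then $\mathcal K$ has an $\eta$-cover of size at most*

$$2\Big(1+\frac{6L}{m\eta}\Big)^{2m}\le2e^{12L/\eta}.\tag{3}$$

*Each cover can be listed within its size bound in time, using polynomial space.*

**Proof.** For the first statement, take the vectors of $\mathcal A$ whose entries are multiples of $\eta$ or equal to $\hat d$.

For the second, number the taxa in the given order and put

$$\theta=\eta/3,\qquad t_i=\sum_{j<i}d_{j,j+1},\qquad k_i=\lfloor t_i/\theta\rfloor.$$

Given $g\in\mathcal K$, linear interpolation yields a 1-Lipschitz function $G$ on $[0,t_m]$ with $G(t_i)=g_i$. Let $a_i=\lceil G(k_i\theta)/\theta\rceil$ and $u_i=(a_i+1)\theta$. Then $g_i\le u_i\le g_i+\eta$, and

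$$0\le a_1\le\lceil L/\theta\rceil,\qquad|a_{i+1}-a_i|\le k_{i+1}-k_i.\tag{4}$$

By the arithmetic-geometric mean inequality, the number of integer vectors satisfying (4) is at most

$$\Big(2+\frac L\theta\Big)\prod_{i<m}\big(1+2(k_{i+1}-k_i)\big)\le\Big(2+\frac L\theta\Big)\Big(1+\frac{2L}{m\theta}\Big)^m.$$

By Bernoulli's inequality, this is at most the left-hand side of (3).

For each such integer vector, form $u$ as above, put $h_i=\min\{\hat d,\min_j(u_j+d_{ij})\}$, and keep $h$ if it belongs to $\mathcal K$. The vector $h$ obtained from $g$ satisfies $|h_i-h_j|\le d_{ij}$ and $g\le h\le u$. It is therefore kept, and it approximates $g$ as required. ■

### 2.3. Divide-and-Conquer Algorithm

For $A\subset\Gamma$ and $h\in\mathcal A$, let $\mathbf D[A,h]$ be the restriction of $\mathbf D$ to $A$, extended by a new taxon $*$ with $d_{i*}=h_i$. If $(A,B)$ partitions $\Gamma$, gluing realizations of $\mathbf D[A,h]$ and $\mathbf D[B,h]$ at $*$ gives a realization of $\mathbf D$. Moreover, an error of $\eta$ in all the entries of $h$ is repaired by lengthening a single edge on each side. This suggests the following procedure for a matrix with $m$ taxa and a tolerance $\tau>0$.

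**Procedure** Split$(\mathbf D,\tau)$.

1. If $m\le6$, solve the instance exactly and stop.
2. List a $(\tau/6)$-cover $\mathcal H$ of $\mathcal A$, or of $\mathcal K$ in the metric version.
3. For each $h\in\mathcal H$ and each partition $(A,B)$ with $m/3\le|A|\le2m/3$, glue the outputs of Split$(\mathbf D[A,h],\tau/3)$ and Split$(\mathbf D[B,h],\tau/3)$.
4. Return the shortest tree found.

In the metric version, each subproblem inherits the order of the taxa, with $*$ appended.

**Theorem 1.** *Split returns a realization of length at most $z(\mathbf D)+\tau$ and uses polynomial space. Its running time is $(2+\hat d/\tau)^{O(n)}$ in general, and $(2+L/(n\tau))^{O(n)}$ for a metric matrix given with an order of length at most $L$.*

*Consequently, for every $q\ge2$, time $q^{O(n)}$ suffices for relative error $1/q$ on general matrices and for relative error $1/(qn)$ on metric matrices.*

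**Proof.** We prove the guarantee by induction on the number of taxa. Let $T$ be an optimal PT. Cut it at a point $p$ of a balanced edge into parts $T_A$ and $T_B$. Put $\eta=\tau/6$, and let $h\in\mathcal H$ approximate $g^p$. By (2), $h_i\le d_T(p,i)+\eta$. Thus $T_A$, with a segment of length $\eta$ attached at $p$ and ending in $*$, realizes $\mathbf D[A,h]$. The same holds for $B$. The output therefore has length at most

$$|T|+2\eta+2\tau/3=z(\mathbf D)+\tau.$$

A call on $m$ taxa generates calls on at most $2m/3+1$ taxa. Hence $m-3\le(2/3)^jn$ at depth $j$, and a call that passes Step 1 has at most $n_j=2(2/3)^jn$ taxa. The depth is $O(\log n)$. All distances in the subproblems are sums of input entries and multiples of the grid steps, so they have polynomial length. The space bound follows.

Let $H_j$ be the bound of Lemma 1 at depth $j$. The running time is bounded by $\prod_j2^{n_j+1}H_j$. In the general case,

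$$H_j\le(2+6\cdot3^j\hat d/\tau)^{n_j}.$$

In the metric case, deleting taxa does not lengthen an order, and appending $*$ adds at most $\hat d\le L$. At depth $j$ the order thus has length at most $(j+1)L\le2^jL$. Since $(1+x/m)^m$ increases with $m$, (3) gives

$$H_j\le2\Big(1+18\cdot9^j\frac{L}{n\tau}\Big)^{2n_j}.$$

Both time bounds follow from $\sum_j(j+1)n_j=O(n)$.

For the last statement, take $\tau=\hat d/q$ in the general case. In the metric case take $\tau=L/(4qn)$, with $L$ as in (1). ■

Observe that the topology returned is optimal whenever every non-optimal topology has length greater than $z(\mathbf D)+\tau$. One linear program then gives its optimal weights.

### 2.4. Dynamic Programming Algorithm

When the error allowed is much larger than $1/n$, the cover in (3) has subexponential size and several ancestors can be guessed at once. We can then follow an idea that Fuchs et al. [10] used to accelerate the Dreyfus–Wagner algorithm [7]: treat the guessed points as extra terminals that cut the optimal tree into small pieces.

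**Theorem 2.** *Let $\mathbf D$ be metric and let $\lambda$ be an integer with $2\le\lambda\le n^{1/3}$. Relative error $\lambda^3/n$ is attainable in time $2^{n+O(n\log\lambda/\lambda)}$. In particular, if $n\varepsilon\to\infty$, relative error $\varepsilon$ is attainable in time $2^{n+o(n)}$.*

**Proof.** We may assume $n\ge15$ and $\hat d>0$. With $L$ as in (1), put

$$b=n/\lambda\ge6,\qquad\eta=\frac{\lambda^2L}{72n}.$$

Let $\mathcal H$ be the $\eta$-cover of $\mathcal K$ given by Lemma 1. It has size $2^{O(n/\lambda^2)}$.

For each $k<6\lambda$ and each $h^1,\dots,h^k\in\mathcal H$, add taxa $v_1,\dots,v_k$ with

$$d_{iv_a}=h^a_i,\qquad d_{v_av_{a'}}=\|h^a-h^{a'}\|_\infty.$$

The resulting matrix $\mathbf D^+$, on the taxon set $\Gamma^+$, is metric. Indeed, its entries are the maximum-norm distances among the rows of $\mathbf D$ and the vectors $h^a$.

For each $X\subseteq\Gamma^+$ with $2\le|X|\le b$, apply Split to $X$ with tolerance $\eta$, and let $\tilde z(X)$ be the length obtained. Put $\Phi(Y)=0$ for singletons, and compute for the larger sets $Y\subseteq\Gamma^+$

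$$\Phi(Y)=\min\big\{\tilde z(X)+\Phi\big((Y\setminus X)\cup\{x\}\big):\ x\in X\subseteq Y,\ 2\le|X|\le b\big\}.\tag{5}$$

By the triangle inequality, gluing at $x$ gives a realization on $Y$ of length $\Phi(Y)$. We return the shortest realization on $\Gamma^+$ found over all choices.

To bound the error, start from an optimal PT $T$. As long as some piece has more than $b$ leaves, cut it at a point of a balanced edge. The cut point becomes a leaf of both new pieces. If $k$ cuts are made in all, there are $k+1$ pieces, each with more than $b/3+1$ leaves. Hence

$$(k+1)(b/3+1)<n+2k,$$

which gives $k<6\lambda$ because $b/3-1\ge b/6$.

Let $h^1,\dots,h^k$ approximate the profiles of the cut points. In each piece, lengthen by $\eta$ the edge ending at each cut point, and place the corresponding new taxon at its end. By (2), the piece then realizes $\mathbf D^+$ on its leaves. The pieces can be removed one at a time so that each, except the last, shares exactly one taxon with those that remain. Therefore (5) gives

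$$\Phi(\Gamma^+)\le|T|+2k\eta+(k+1)\eta\le z(\mathbf D)+18\lambda\eta\le\Big(1+\frac{\lambda^3}n\Big)z(\mathbf D).$$

As for the time, there are $2^{O(n/\lambda)}$ choices of the vectors, and for each there are $2^{O(n\log\lambda/\lambda)}$ sets $X$. Every $X$ has an order of length at most $(k+1)L\le432b\eta$. By Theorem 1, computing $\tilde z(X)$ takes time $(2+432b/|X|)^{O(|X|)}=2^{O(b)}$. Finally, (5) has at most $2^{n+k}$ states. This proves the bound.

For the last statement, assume $\varepsilon\le1$ and take $\lambda=\lfloor(n\varepsilon)^{1/3}\rfloor$. ■

## 3. LOWER BOUNDS

In this section, we use ETH only through the following known consequence [6, 11]: there is a constant $\kappa>0$ such that 3-colorability of graphs with $N$ vertices and maximum degree four cannot be decided in time $O(2^{\kappa N})$.

We first compress such a graph into a placement problem on a star. Then we establish some bounds on tree lengths, and use them to express the placement problem as an instance of MEP in two ways.

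### 3.1. Star Placement Model

Let $\sigma\ge8$ be a power of two, called the *resolution*. Let $\Sigma$ be a star with $2\sigma^2$ rays of length 3. The *depth* of a point is its distance from the center.

We are given a set $I$ of *tokens*. Token $i$ has a non-empty list $\Lambda_i$ of rays and, for each $\rho\in\Lambda_i$, a limit $\varphi_{i\rho}\in\{1/\sigma,\dots,(\sigma-1)/\sigma\}$. Its *region* $R_i$ consists of the points on the rays $\rho\in\Lambda_i$ with depth in $[1,1+\varphi_{i\rho}]$. Any two tokens have a *separation* $c_{ij}\in\{0,1,3\}$. The problem is to find points $y_i$ such that:

**Model 2.**

$$
\begin{aligned}
&y_i\in R_i&&\forall i\in I\\
&d_\Sigma(y_i,y_j)\ge c_{ij}&&\forall i,j\in I:\ i\ne j.
\end{aligned}
$$

Call a solution *outermost* if each token $i$ lies at depth $1+\varphi_{i\rho}$ on its ray $\rho$.

**Lemma 2.** *If some points $y_i\in R_i$ satisfy $d_\Sigma(y_i,y_j)>c_{ij}-1/\sigma$ for all $i\ne j$, then Model 2 has an outermost solution.*

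**Proof.** Two tokens on the same ray are at distance at most $1-1/\sigma$, so their separation is zero. Move each token to the outer end of its segment. Distances between tokens on different rays do not decrease, and they become multiples of $1/\sigma$. They are therefore at least $c_{ij}$. ■

The next reduction uses two known devices. Grouping vertices and guessing how often each value is used come from Cygan et al. [6]. Forcing two permutations to agree through one-sided distance constraints comes from Socała [17].

**Lemma 3.** *Let $G$ be a graph with $N$ vertices and maximum degree four. Let $r\ge1$ be an integer, put $\sigma=8^r$, and assume $N\ge5r\sigma^4$. One can list at most $2^{20N/r}$ instances of Model 2, in polynomial time each, such that $G$ is 3-colorable if and only if one of them is feasible. Each has resolution $\sigma$ and at most $20N/r$ tokens.*

**Proof.** Put $s=\sigma-1\ge6^r$. Give each vertex a *label* in $\{1,\dots,s\}^2$, using each label at most $\lceil N/s^2\rceil$ times. The first coordinate of a label is its *row*. Orient the edges arbitrarily.

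*Blocks.* Divide the vertices having a given label into as few *vertex blocks* of size at most $r$ as possible. In the same way, divide the arcs having a given tail label and a given head label into *arc blocks*. Each block has a label on side 1 and a label on side 2. For an arc block these are the tail and head labels. For a vertex block both are the label of its vertices.

A *state* of a vertex block gives each of its vertices one of three colors. A state of an arc block gives each of its arcs a tail color and a different head color. A block has at most $s$ states, and we fix a map from $\{1,\dots,s\}$ onto them. States of an arc block and of a vertex block *clash on side 1* if they disagree on the tail of some arc, and *clash on side 2* if they disagree on a head. A clash on side $u$ requires equal labels on side $u$. Clearly, $G$ is 3-colorable if and only if all blocks can be given states without a clash.

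*Groups.* Partition the vertex blocks into *vertex groups*, in each of which the labels are distinct and lie in one row. At most $s\lceil N/(rs^2)\rceil\le N/(rs)+s$ groups suffice.

Partition the arc blocks into *arc groups*, in each of which the labels on side 1 lie in distinct rows, and so do the labels on side 2. A row contains at most $N/s+s$ vertices. Thus, on either side, the number of arc blocks with label in a given row is at most

$$\frac{4(N/s+s)}r+s^3\le\frac{4N}{rs}+2s^3.$$

A greedy partition uses at most twice this number of groups.

Altogether there are at most $9N/(rs)+5s^3\le10N/(rs)$ groups, each with at most $s$ blocks. By construction, *a vertex group and an arc group have at most one label in common on each side.*

*Instances.* For each group $\gamma$, choose a multiset of $|\gamma|$ numbers from $\{1,\dots,s\}$. There are at most $4^s$ choices per group, hence at most $2^{20N/r}$ in all. Each overall choice defines one instance.

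For every element of every multiset, create a *pair* of tokens carrying that number, one on each side. This gives at most $20N/r$ tokens. Reserve a ray $(u,\ell)$ for each side $u$ and label $\ell$.

Number the blocks of $\gamma$ as $x=1,\dots,|\gamma|$, and let $\ell^u_x$ be the label of block $x$ on side $u$. A token of $\gamma$ on side 1 may use ray $(1,\ell^1_x)$ with limit $x/\sigma$. A token of $\gamma$ on side 2 may use ray $(2,\ell^2_x)$ with limit $1-x/\sigma$. In either case we say that it *selects* block $x$. The non-zero separations are:

1. 3 between the two tokens of a pair;
2. 1 between tokens of the same group and side;
3. 1 between a token of a vertex group and a token of an arc group, both on side $u$, if the groups contain blocks with a common label on side $u$ and the tokens' numbers give these two blocks states that clash on side $u$.

*Necessity.* Take states without a clash, represent them by numbers, and choose the corresponding multisets. Let the pair created for block $x$ select $x$ on both sides, in outermost position. Its tokens are at distance $(1+x/\sigma)+(2-x/\sigma)=3$. Tokens with separation 1 lie on different rays, so they are at distance at least 2.

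*Sufficiency.* In a solution, tokens with separation 1 lie on different rays. Hence, on each side, the tokens of a group select its blocks bijectively. If a pair selects $x$ on side 1 and $x'$ on side 2, its tokens are at distance at most $3+(x-x')/\sigma$, so $x\ge x'$. The sums of $x$ and of $x'$ over the group are equal, and therefore $x=x'$ for every pair.

Give each block the state represented by the pair that selects it. A clash would put two tokens with separation 1 on the same ray. Thus $G$ is 3-colorable. ■

### 3.2. Bounds on Tree Lengths

**3.2.1. Tour Bound.** Let $Z\subset\Sigma$ be a finite set containing the ends of all rays, and let $T$ realize the distances $d_\Sigma$ on $Z$. For $a,b\in Z$, take a cyclic order of $Z$ that attains equality in (F2) for $T$ and has $a,b$ consecutive. Its $d_\Sigma$-length is at least $2|\Sigma|$. Comparing the two lengths term by term, we obtain

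$$0\le d_T(a,b)-d_\Sigma(a,b)\le2\big(|T[Z]|-|\Sigma|\big).\tag{6}$$

**3.2.2. Halving Bound.** Let $T$ be a tree with $m$ edges, each of length at most $2\alpha$. Its *$\alpha$-expansion* $T'$ is obtained by attaching, at the midpoint of each edge $e$, a *leg* of length $\alpha-|e|/2$ with far end $f_e$. Then

$$|T'|=\tfrac12|T|+\alpha m.$$

The interior points of $e$ are at distance less than $\alpha$ from $f_e$. For every other point $x\in T$ and every edge $e'\ne e$,

$$d_{T'}(f_e,x)=\alpha+d_T(e,x),\qquad d_{T'}(f_e,f_{e'})=2\alpha+d_T(e,e').\tag{7}$$

The following lemma shows that no cheaper way exists to attach points so far apart.

**Lemma 4.** *Let $T'$ be a tree and let $\alpha>0$. Let $F\subset T'$ be a finite set of points at mutual distance at least $2\alpha$. Let $Z\subset T'$ be a non-empty closed set at distance at least $\alpha$ from $F$, and put $T=T'[Z]$. Then*

$$|T'|\ge\tfrac12|T|+\alpha|F|.\tag{8}$$

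*Suppose also that $Z$ is finite and that $T$ has exactly $|F|$ edges, its vertices being its branch points and the points of $Z$. If equality holds in (8), then $T'$ is the $\alpha$-expansion of $T$, and $F$ is the set of ends of the legs.*

**Proof.** The open balls $B_f$ of radius $\alpha$ around the points $f\in F$ are pairwise disjoint and avoid $Z$. Let $p_f$ be the point of $T$ nearest to $f$, and put

$$\beta_f=\max\{0,\ \alpha-d_{T'}(f,p_f)\}.$$

Then $B_f\cap T$ is the open ball of $T$ with center $p_f$ and radius $\beta_f$. The point $p_f$ lies on a path between two points of $Z$, both outside this ball. Hence $|B_f\cap T|\ge2\beta_f$. Moreover, the path from $f$ to $p_f$ contributes length $\alpha-\beta_f$ to $B_f\setminus T$. It follows that

$$|T'|\ge|T|+\sum_f(\alpha-\beta_f)\ge|T|+\alpha|F|-\tfrac12\sum_f|B_f\cap T|\ge\tfrac12|T|+\alpha|F|.$$

Now assume the additional hypotheses and equality. Each non-empty set $B_f\cap T$ has length exactly $2\beta_f$. It is thus an open segment containing no branch point of $T$ and no point of $Z$, so it lies within one edge. These segments have total length $|T|$, and there are $|F|$ edges. Consequently, each edge contains exactly one segment, which is its whole interior.

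For the point $f$ associated with edge $e$, the point $p_f$ is then the midpoint of $e$, and $d_{T'}(f,p_f)=\alpha-|e|/2$. The paths from the points $f$ to the distinct points $p_f$ are disjoint. By equality, they account for all of $T'\setminus T$. ■

As an example, start from two taxa at distance 1. In round $j$, add $3^{j-1}$ taxa at distance 2 from one another and at distance 1 from all earlier taxa. By Lemma 4, repeated 1-expansions are optimal, and the optimal values are $1,\ 3/2,\ 15/4,\ 87/8,\dots$. Thus distances 1 and 2 already produce arbitrarily large denominators.

**3.2.3. Reduction to Metric Matrices.** Let $\mathbf D$ have $m\ge3$ taxa and entries at most $M$, where $M>0$. Add $2m-3$ taxa at distance zero from all the others, and then add $M$ to every off-diagonal entry. Denote the result by $\mathbf D^\circ$. It has $3m-3$ taxa and is metric, since its off-diagonal entries lie in $[M,2M]$.

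**Lemma 5.** $z(\mathbf D^\circ)=\frac12z(\mathbf D)+\frac M2(3m-3)$.

**Proof.** Put $\alpha=M/2$. An optimal PT for $\mathbf D$ has $2m-3$ edges, none longer than $M$. Take its $\alpha$-expansion and put the new taxa at the ends of the legs. Then move each original taxon to the end of a further segment of length $\alpha$. By (7), this realizes $\mathbf D^\circ$ with the stated length.

Conversely, let $T'$ realize $\mathbf D^\circ$. Let $F$ be the set of positions of all its taxa, and let $Z$ be the set of all points at distance at least $\alpha$ from $F$. For each original taxon $i$, take a point $p_i$ at distance exactly $\alpha$ from $i$. Since taxa are at least $2\alpha$ apart, $p_i$ exists and belongs to $Z$. Furthermore,

$$d_{T'}(p_i,p_j)\ge d_{ij}+M-2\alpha=d_{ij}.$$

Hence $T'[Z]$ realizes $\mathbf D$, and (8) gives the reverse inequality. ■

### 3.3. Exact Solution with Bounded Distances

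Model 2 involves positions on a grid of step $1/\sigma$. We now show that integer distances not exceeding 6 suffice to enforce this grid.

Let $T_0=\Sigma$, with a set $\Gamma_0$ of taxa at the points of integer depth. Its edges are $6\sigma^2$ unit segments. For $j\ge1$, let $T_j$ be the 2-expansion of $T_{j-1}$. Place new taxa $F_j=\{f_e\}$ at the ends of its legs, and put $\Gamma_j=\Gamma_{j-1}\cup F_j$.

Each edge of $T_{j-1}$ gives rise to three edges of $T_j$: its two halves and its leg. By induction, all edges have length in $(0,2)$, and each leg, when created, is longer than 1. The edges of $T_j$ inside $\Sigma$ join consecutive depths that are multiples of $2^{-j}$. Call $f_e$ *primary* if $e\subseteq\Sigma$, and *secondary* otherwise.

Define $\mathbf D_j$ on $\Gamma_j$ by

$$d_{xy}=\min\{6,\lfloor d_{T_j}(x,y)\rfloor\}.$$

Then $\mathbf D_j$ extends $\mathbf D_{j-1}$, and $T_j$ realizes it. In spite of the rounding, this matrix determines the tree.

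**Lemma 6.** *We have $z(\mathbf D_j)=|T_j|$. Every realization of this length can be identified isometrically with $T_j$ so that the taxa of $\Gamma_0$ and the primary taxa occupy their own positions, while the secondary taxa of each $F_l$ are permuted among themselves.*

**Proof.** The matrix $\mathbf D_0$ consists of exact distances in $\Sigma$. By (6), a realization has length at least $|\Sigma|$. In case of equality, it is spanned by $\Gamma_0$ and has the same distances on $\Gamma_0$ as $\Sigma$. These distances determine the tree (see, e.g., [16]).

Let $j\ge1$, and let $T'$ realize $\mathbf D_j$. By (7), Lemma 4 applies with $\alpha=2$, $F=F_j$ and $Z=\Gamma_{j-1}$. With the induction hypothesis, it gives

$$|T'|\ge\tfrac12|T_{j-1}|+2|F_j|=|T_j|.$$

Suppose that equality holds. Then $T'[\Gamma_{j-1}]$ is identified with $T_{j-1}$ as in the statement, so it has $|F_j|$ edges. By Lemma 4, $T'$ is identified with $T_j$, and each $f_e$ occupies the position of $f_{\pi(e)}$ for some permutation $\pi$ of the edges of $T_{j-1}$. It remains to prove that $\pi(e)=e$ for $e\subseteq\Sigma$.

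Write $\operatorname{dist}$ for distance in $T_{j-1}$. For a taxon of $\Gamma_{j-1}$, let $x$ be its own position and $x'$ its position in $T'$. By (7) and the definition of $\mathbf D_j$,

$$\operatorname{dist}(\pi(e),x')\ge\min\{4,\lfloor\operatorname{dist}(e,x)\rfloor\},\tag{9}$$

$$\operatorname{dist}(\pi(e),\pi(e'))\ge\min\{2,\lfloor\operatorname{dist}(e,e')\rfloor\}.\tag{10}$$

If $j=1$ and $\pi(e)\ne e$, an endpoint of $\pi(e)$ outside $e$ violates (9).

Let $j\ge2$. Then $e$ is a half of an edge $a\subseteq\Sigma$ of $T_{j-2}$, and $\pi(e)$ is one of the three edges arising from some edge $a'$ of $T_{j-2}$. In particular, $\pi(e)$ is at distance less than 2 from the end of the leg of $a'$.

Suppose $a'\ne a$. Since $f_a$ occupies its own position, the end of that leg is occupied by some $f_{a''}\in F_{j-1}$ with $a''\ne a$. But $\operatorname{dist}(e,f_{a''})\ge2$, which contradicts (9). Thus $a'=a$. Also, $\operatorname{dist}(e,f_a)>1$, so (9) prevents $\pi(e)$ from being the leg of $a$. Hence $\pi$ fixes or exchanges the two halves of $a$.

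Finally, every edge of $T_{j-2}$ inside $\Sigma$ belongs to a pair $(a,a^+)$ on one ray, where $a^+$ is $a$ shifted outward by 1. The inner half of $a$ and the outer half of $a^+$ are at distance exactly 1. Every other choice of one half from each is at distance less than 1. By (10), $\pi$ fixes all four halves. ■

We are now ready to bound the time needed for exact solution.

**Theorem 3.** *Assume ETH. There is a constant $\delta>0$ such that no algorithm computes $z(\mathbf D)$ in time $O(n^{\delta n})$, even for metric matrices whose off-diagonal entries belong to $\{6,7,\dots,12\}$.*

**Proof.** Take an instance of Model 2 and put $k=1+\log_2\sigma$. The edges of $T_{k-1}$ inside $\Sigma$ have length $1/\sigma$. For $\rho\in\Lambda_i$, let $e(i,\rho)$ be the one on ray $\rho$ whose inner end has depth $2+\varphi_{i\rho}$.

Extend $\mathbf D_k$ to a matrix $\mathbf D$ on $\Gamma_k\cup I$. For two tokens put $d_{ij}=c_{ij}$. For a token $i$ and $x\in\Gamma_k$, use the first applicable line of

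$$
d_{ix}=\begin{cases}
3&\text{if $x$ is the end of a ray outside $\Lambda_i$, or $x=f_{e(i,\rho)}$ with $\rho\in\Lambda_i$,}\\
2&\text{if $x\in F_k$ or $x$ is secondary,}\\
1&\text{if $x$ is primary or is the center of $\Sigma$,}\\
0&\text{otherwise.}
\end{cases}\tag{11}
$$

By Lemma 6, $z(\mathbf D)\ge|T_k|$. We claim that equality holds if and only if Model 2 is feasible.

Suppose that Model 2 is feasible. Place the tokens on $\Sigma\subset T_k$ according to an outermost solution, which exists by Lemma 2. Token $i$ is at distance at least 1 from each $e(i,\rho)$, and at least 3 from the ends of the rays outside $\Lambda_i$. By (7), the first line of (11) is respected. The token lies at a vertex of $T_{k-1}$ and on $\Sigma$. It is therefore interior neither to an edge of $T_{k-1}$ nor to an edge outside $\Sigma$, which gives the second line. The third line holds because legs are longer than 1 and tokens have depth at least 1. Thus $z(\mathbf D)=|T_k|$.

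Conversely, take a realization of length $|T_k|$ and identify it with $T_k$ by Lemma 6. All secondary taxa have the same entry in (11), so their permutation is immaterial. Let $y_i$ be the position of token $i$.

Suppose $y_i\notin\Sigma$. Then $y_i$ lies on the leg $e$ of some $f\in F_l$, away from its point of attachment. If $l=k$, it is at distance less than 2 from $f$, contrary to (11). If $l<k$, then $y_i\ne f$ because $d_{if}\ge1$, so $y_i$ is interior to the edge $e$ of $T_l$. It is then at distance less than 2 from the secondary taxon $f_e$, again contrary to (11).

Hence $y_i\in\Sigma$. The center forces its depth to be at least 1, and the ends of the rays force its ray $\rho$ to belong to $\Lambda_i$. The taxon $f_{e(i,\rho)}$ forces it to be at distance at least 1 from $e(i,\rho)$. As the ray has length 3, the depth of $y_i$ is at most $1+\varphi_{i\rho}$. So $y_i\in R_i$, and the claim is proved.

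The entries of $\mathbf D$ belong to $\{0,\dots,6\}$. By Lemma 5 with $M=6$, feasibility of Model 2 can be read from $z(\mathbf D^\circ)$, and $\mathbf D^\circ$ has the required form. Since $3^k\le3\sigma^2$,

$$|\Gamma_k|=3\sigma^2(3^k+1)+1\le10\sigma^4.$$

Now apply Lemma 3 with the largest $r$ such that $5r8^{4r}\le N$. Then $r\sim\frac1{12}\log_2N$ and $10\sigma^4\le2N/r$, so each matrix $\mathbf D^\circ$ has at most $66N/r$ taxa. An $O(n^{\delta n})$ algorithm would decide 3-colorability in time

$$2^{20N/r}N^{66\delta N/r}=2^{(792\delta+o(1))N}.$$

This contradicts ETH if $792\delta<\kappa$. ■

The theorem also applies to the fixed tree model of [5]. The unlabeled trees can be listed in time $2^{O(n)}$. Hence, under ETH, optimally assigning the taxa to a given unlabeled tree requires time $n^{\Omega(n)}$ on the same matrices. By contrast, Theorem 1 solves MEP on these matrices within any fixed additive error in time $2^{O(n)}$.

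### 3.4. Approximate Solution

To match Theorem 1, we need a gap between feasible and infeasible instances that depends on $\sigma$ alone. We obtain it by placing taxa directly on a fine grid of the star.

**Theorem 4.** *Assume ETH. There are constants $\delta>0$ and $q_0$ with the following property. Let $q(n)$ be an integer function, computable in time polynomial in $n$, with $q_0\le q(n)\le n$ and $q(n+1)\le2q(n)$ for all large $n$. Then no algorithm with running time $q(n)^{\delta n}$ guarantees either*

1. *relative error $1/q(n)$ on all matrices, or*
2. *relative error $1/(nq(n))$ on all metric matrices.*

**Proof.** Take an instance of Model 2 and put $\theta=1/(8\sigma)$. Let $Z$ be the set of points of $\Sigma$ whose depth is a multiple of $\theta$. It has $48\sigma^3+1\le10\sigma^4$ elements. Define $\mathbf D$ on $Z\cup I$ by

$$d_{ab}=d_\Sigma(a,b),\qquad d_{ia}=d_\Sigma(R_i,a),\qquad d_{ij}=c_{ij}\qquad(a,b\in Z,\ i,j\in I).$$

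All entries are at most 6. If Model 2 is feasible, then $z(\mathbf D)\le|\Sigma|=6\sigma^2$.

Conversely, let $T$ be a realization with $|T|\le|\Sigma|+\theta/4$. By (6), $|T[Z]|\ge|\Sigma|$, so every token is within $\theta/4$ of $T[Z]$. Also by (6), $d_T(a,b)\le d_\Sigma(a,b)+\theta/2$ on $Z$. The subtree $T[Z]$ is the union of the paths between neighboring grid points, and each of these has length at most $3\theta/2$. Thus each token $i$ is within $\theta$ of some $a_i\in Z$.

It follows that $d_\Sigma(R_i,a_i)\le\theta$. Let $y_i$ be a point of $R_i$ nearest to $a_i$. Then

$$d_\Sigma(y_i,y_j)\ge d_\Sigma(a_i,a_j)-2\theta\ge d_T(a_i,a_j)-\tfrac52\theta\ge c_{ij}-\tfrac92\theta>c_{ij}-\frac1\sigma,$$

and Model 2 is feasible by Lemma 2. Therefore

$$z(\mathbf D)\le6\sigma^2\qquad\text{or}\qquad z(\mathbf D)>6\sigma^2+\frac1{32\sigma},\tag{12}$$

according to whether Model 2 is feasible or not.

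We now choose the parameters. Put $r(n)=\lfloor\frac1{20}\log_2q(n)\rfloor$, and take $q_0$ so large that $r(n)\ge\max\{1,60/\kappa\}$ for large $n$. Given a graph of maximum degree four with $N$ vertices, $N$ large, let $n$ be the least multiple of 3 with $nr(n)\ge70N$. Write $q=q(n)$, $r=r(n)$ and $\sigma=8^r$.

The growth condition gives $r(n)\le r(n-3)+1\le2r(n-3)$. By minimality of $n$, we get $nr\le150N$. Moreover, $\sigma^4\le q^{3/5}\le n^{3/5}$, so $N\ge5r\sigma^4$ for large $N$, and Lemma 3 applies. Each resulting matrix $\mathbf D$ has at most $22N/r\le n/3$ taxa. Note also that

$$q\ge2^{20r}\ge192\sigma^3\ge256\sigma.$$

Adding taxa at distance zero from all others does not change $z(\mathbf D)$. For the first statement, pad $\mathbf D$ in this way to $n$ taxa. Since $6\sigma^2/q\le1/(32\sigma)$, relative error $1/q$ distinguishes the two cases in (12).

For the second statement, pad $\mathbf D$ to $n/3+1$ taxa and apply Lemma 5 with $M=6$. The metric matrix $\mathbf D^\circ$ has $n$ taxa. In the feasible case its optimum is at most $3\sigma^2+3n\le4n$. Otherwise it exceeds $3\sigma^2+3n+1/(64\sigma)$. Since $4/q\le1/(64\sigma)$, relative error $1/(nq)$ distinguishes the two cases.

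Finally, $\log_2q\le40r$. Either algorithm would thus decide 3-colorability in time

$$2^{20N/r}q^{\delta n}\le2^{(\kappa/3+6000\delta)N},$$

which contradicts ETH for $\delta=\kappa/18000$. ■

An algorithm with relative error $o(1/n)$ meets the second guarantee for every constant $q$, once $n$ is large. Under ETH, it therefore cannot run in time $2^{O(n)}$.

## 4. CONCLUSION

We have related the time needed to reconstruct a PT under Model 1 to the accuracy required. For metric distances, the transition occurs at relative error of order $1/n$, that is, at an additive error comparable to one average edge of the optimal tree. Any asymptotically larger error is attainable in time $2^{n+o(n)}$, and any fixed fraction of an average edge in time $2^{O(n)}$.

Under ETH, asymptotically smaller errors require superexponential time. Under the same hypothesis, enumerating the topologies is optimal for exact solution up to the constant in the exponent, even when the distances take seven integer values. No reformulation of the models in [5] can then remove the superexponential growth of their worst-case running time.

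These results are asymptotic. The constants in our algorithms are large, and we claim no improvement on benchmark instances. It remains open whether Theorem 3 holds for distances in $\{1,2\}$, and whether MEP can be solved exactly in time $n^{cn}$ for some $c<1$.
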